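# A minimization method for joint eigenvectors of Hermitian matrices, with a dimension-free global convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization method studied by Galligani, Ruggiero and Zanni finds an eigenpair of a symmetric matrix by alternating a Rayleigh quotient with a least squares problem under one linear constraint. We extend it to $m\ge2$ Hermitian matrices, which need not commute. All results are in exact arithmetic.

Let $V$ be the squared joint residual, $\gamma$ the norm of the block matrix of commutators, and $\Gamma=m\gamma/2$. We renew the constraint at each step and add $m$ plane searches. Then, from every starting vector, each step lowers $V$ by at least $(V-\Gamma)^2/(mV)$ as long as $V>\Gamma$, whatever the order and the eigenvalue gaps of the matrices. For even $m$ the level $\Gamma$ is sharp for the method, and no method can guarantee less than $\Gamma/2$. Regularized conjugate gradient solves with a fixed tolerance are enough to reach any positive level not below $2\Gamma$.

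We also determine how far the original method, with a fixed constraint, remains globally convergent. For almost every constraint and starting vector it finds a joint eigenpair of up to four commuting Hermitian matrices, and an eigenvalue of any complex pencil $A-\lambda B$ with $B$ nonsingular. For five commuting matrices it can fail on an open set.

**Keywords:** joint eigenvalue problem, almost commuting matrices, minimization method, LSE problem, global convergence, conjugate gradient method.

## 1 Introduction

Joint diagonalization in signal processing and the search for localized states in condensed matter physics both lead to the joint eigenproblem

$$A_jx=\lambda_jx,\qquad j=1,\dots,m, \tag{1}$$

where the $A_j$ are Hermitian matrices of order $n$, real or complex. In these applications the matrices commute only approximately, and (1) usually has no solution. One then tries to make the squared joint residual

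$$V(x)=\min_{\rho\in\mathbb R^m}\ \frac{1}{\|x\|^2}\sum_{j=1}^m\|(A_j-\rho_jI)x\|^2$$

small. The commutators limit what can be achieved: for two matrices and a unit vector, the uncertainty relation gives $V(x)\ge|x^*[A_1,A_2]x|$ ([18]). Let $K$ be the Hermitian matrix of order $mn$ whose $(j,k)$ block is $[A_j,A_k]$, and put

$$\gamma=\|K\|,\qquad \Gamma=\frac{m\gamma}{2}.$$

Thus $\gamma\le(m-1)\max_{j,k}\|[A_j,A_k]\|$, with equality for $m=2$.

For one symmetric matrix, Galligani, Ruggiero and Zanni ([7]) minimize $\|(A-\rho I)x\|^2$ alternately in $\rho$ and in $x$, under a fixed constraint $d^Tx=1$. Building on work of Di Lena, Peluso and Piazza, they discuss the global convergence of this Minimization Method (MM) and show that its order is four. They also study how to solve its increasingly ill-conditioned equality-constrained least squares (LSE) problems.

Global rates independent of the gaps are known for the shifted QR algorithm on one symmetric matrix ([12]). They are also known on one normal matrix ([2]), which corresponds to two commuting Hermitian matrices.

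Approximate joint eigenvectors of noncommuting matrices were studied by Bernstein ([4]). Their existence, with bounds independent of $n$, follows from the approximate joint measurements of Hastings ([10]). The matrix $\sum_j(A_j-\rho_jI)^2$ defines the quadratic pseudospectrum of [5]. Li, Lu and Yu ([14]) minimize the joint residual of a pair, and locate local minimizers near the eigenvectors of a nearby commuting pair. The randomized method of He and Kressner ([11]) is analysed for matrices close to a commuting family. This is a real restriction, since three almost commuting Hermitian matrices need not be close to such a family ([6]). We know of no earlier iteration for minimizing $V$ that has a global rate independent of $n$ and of the gaps for noncommuting matrices.

Section 2 gives such an iteration, and shows that every local minimum of $V$ is at most $\Gamma$. Section 3 treats the inner systems and bounds the total number of matrix–vector products. Section 4 returns to the fixed constraint of [7]. There the derivative $4$ of the iteration at its spurious fixed points, noted in [7], becomes a trace, and this makes four the critical number of commuting matrices. A second trace formula gives global convergence for nonsymmetric pencils. The last section contains examples showing that the results are sharp.

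## 2 A globally convergent minimization method

For $\rho\in\mathbb R^m$ write

$$S_j=A_j-\rho_jI,\qquad Q=Q(\rho)=\sum_jS_j^2,\qquad \phi(x,\rho)=x^*Q(\rho)x .$$

Let $R(x)\in\mathbb R^m$ be the vector of Rayleigh quotients $x^*A_jx/x^*x$. Then

$$\phi(x,\rho)=\phi(x,R(x))+\|x\|^2\,|\rho-R(x)|^2,\qquad V(x)=\frac{\phi(x,R(x))}{\|x\|^2}. \tag{2}$$

We call the following scheme the *Renewed Minimization Method* (RMM).

1. Choose any unit vector $x^{(0)}$.
2. For $k=0,1,2,\dots$
   - set $\rho_k=R(x^{(k)})$;
   - let $z$ be a solution of the LSE problem
     $$\min_z\ \phi(z,\rho_k)\quad\text{subject to}\quad (x^{(k)})^*z=1; \tag{3}$$
   - let $x^{(k+1)}$ be a unit vector that minimizes $V$ on the union of the $m$ real planes spanned by $z$ and $A_jz$, $j=1,\dots,m$.

On the unit circle of such a plane, $V$ is a trigonometric polynomial of degree two in the doubled angle. Each plane search therefore reduces to a quartic equation. The method has no parameters and does not need the value of $\gamma$.

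**Theorem 1.** *Let $A_1,\dots,A_m$ be Hermitian, with $m\ge2$, and put $V_k=V(x^{(k)})$. For every starting vector the sequence $V_k$ is nonincreasing, and*

$$V_{k+1}\le V_k-\frac{(V_k-\Gamma)^2}{mV_k}\qquad\text{whenever } V_k>\Gamma. \tag{4}$$

*Consequently, if $V_0>0$ and $\varepsilon>0$,*

$$V_k\le\Gamma+\varepsilon^2\qquad\text{for all } k\ge m\Big(\log\frac{V_0}{\varepsilon^2}+\frac{\Gamma}{\varepsilon^2}\Big). \tag{5}$$

*If the matrices commute, then $V_k\le(1-1/m)^kV_0$. Whenever $V_k\to0$, we have $V_{k+1}=O(V_k^5)$, with a constant that depends on the matrices.*

The proof uses two lemmas. The first is a commutator identity of the kind used for universal eigenvalue inequalities ([9]).

**Lemma 1.** *For every $z$ and $\rho$,*

$$T(z):=\sum_j\phi(S_jz,\rho)\ \le\ \|Qz\|^2+\gamma\,z^*Qz+\frac m2\gamma^2\|z\|^2. \tag{6}$$

*Proof.* Put $C_{jk}=[A_j,A_k]=[S_j,S_k]$. We have $T(z)=\sum_{j,k}\|S_kS_jz\|^2$. Since $S_j^2S_k^2=S_jS_kS_jS_k+S_jC_{jk}S_k$,

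$$\|Qz\|^2=\sum_{j,k}(S_kS_jz)^*(S_jS_kz)+\sum_{j,k}(S_jz)^*C_{jk}S_kz .$$

Expanding $\|C_{jk}z\|^2=\|S_jS_kz-S_kS_jz\|^2$ shows that the first sum equals $T(z)-\frac12\sum_{j,k}\|C_{jk}z\|^2$. Hence

$$T(z)=\|Qz\|^2-\sum_{j,k}(S_jz)^*C_{jk}S_kz+\frac12\sum_{j,k}\|C_{jk}z\|^2 .$$

The middle sum is the quadratic form of $K$ at the vector $(S_1z,\dots,S_mz)$, whose squared norm is $z^*Qz$. The last sum equals $\sum_k\|K(e_k\otimes z)\|^2\le m\gamma^2\|z\|^2$. ∎

The second lemma measures the gain from the plane searches. As with the exceptional shifts of [2], an average over trial points shows that one of them is good.

**Lemma 2.** *Let $\|z\|=1$, $\mu=\phi(z,\rho)>0$ and $0<u<1$, and define $t>0$ by $t^2=mu/((1-u)\mu)$. Then one of the $2m$ vectors $z\pm tS_jz$ is a nonzero vector $y$ with*

$$V(y)\le(1-u)\mu+u\,\frac{T(z)}{\mu}-\frac4m\,u(1-u)\mu. \tag{7}$$

*Proof.* Pair $y_j^\pm=z\pm tS_jz$ with the shift $\rho\pm\theta e_j$, where $\theta>0$. We have

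$$Q(\rho\pm\theta e_j)=Q\mp2\theta S_j+\theta^2I,\qquad (y_j^\pm)^*S_jy_j^\pm=z^*S_jz\pm2t\|S_jz\|^2+t^2z^*S_j^3z .$$

Sum over $j$ and both signs, and use $\sum_j\|S_jz\|^2=\mu$. This gives

$$\sum\|y_j^\pm\|^2=2(m+t^2\mu),$$

$$\sum\phi(y_j^\pm,\rho\pm\theta e_j)=2\big[m\mu+t^2T(z)-4t\theta\mu+\theta^2(m+t^2\mu)\big].$$

The least value of $V$ among the nonzero $y_j^\pm$ is at most the quotient of these two sums. Take $\theta=2t\mu/(m+t^2\mu)$. Since $m+t^2\mu=m/(1-u)$, the quotient equals the right-hand side of (7). ∎

*Proof of Theorem 1.* Write $x=x^{(k)}$, $V=V_k$ and $Q=Q(\rho_k)$. The Lagrange condition for (3) is $Qz=cx$, with $c=z^*Qz$. Since $x$ is feasible, $c\le V$. If $c=0$, then $V_{k+1}=0$. Otherwise $\|Qz\|^2/z^*Qz=c$.

Rescale $z$ to unit length and put $\mu=z^*Qz$. By the Cauchy–Schwarz inequality,

$$V_{k+1}\le V(z)\le\mu\le\frac{\|Qz\|^2}{\mu}\le V. \tag{8}$$

This proves monotonicity. It also proves (4) when $\mu\le\Gamma$, because the right-hand side of (4) is at least $\Gamma$.

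Suppose that $\mu>\Gamma$, and put $a=\Gamma/\mu<1$. By (6) and (8),

$$\frac{T(z)}{\mu}\le V+\gamma(1+a)\le V+2\gamma=V+\frac{4a\mu}{m}. \tag{9}$$

The vectors of Lemma 2 lie in the planes searched. Take $u=(1-a)/2$, so that $1-u-a=u$. Then (7) and (9) give

$$V_{k+1}\le V-(1-u)(V-\mu)-\frac{4u^2\mu}{m}=V-(1-u)(V-\mu)-f(\mu),$$

where $f(s)=(s-\Gamma)^2/(ms)$. For $s>\Gamma$ we have $f'(s)\le1/m\le1/2\le1-u$. Therefore $(1-u)(V-\mu)+f(\mu)\ge f(V)$, which is (4). The bound for commuting matrices is the case $\Gamma=0$.

For (5), put $y_i=V_i-\Gamma$ and suppose that $y_k>\varepsilon^2$. The function $h(y)=\log y-\Gamma/y$ is increasing and concave, and $h'(y_i)=V_i/y_i^2$. For $i<k$, (4) gives

$$h(y_i)-h(y_{i+1})\ge h'(y_i)(y_i-y_{i+1})\ge\frac1m .$$

Hence $k/m\le h(y_0)-h(y_k)<\log(V_0/\varepsilon^2)+\Gamma/\varepsilon^2$, which proves (5).

It remains to prove the local order. There are finitely many joint eigenspaces, and on the unit sphere $V$ vanishes exactly on their union. If $V(x)$ is small, we can therefore write $x=v+w$, with $v$ in the joint eigenspace $E$ of some $\lambda\in\mathbb R^m$ and $w\perp E$ small.

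Both $E$ and $E^\perp$ are invariant under every $A_j$. For $\rho$ near $\lambda$, the matrix $Q(\rho)$ acts as $|\rho-\lambda|^2I$ on $E$ and is uniformly positive definite on $E^\perp$. It follows that

$$|R(x)-\lambda|=O(\|w\|^2), \tag{10}$$

and, by (2), that $V(x)$ lies between two positive multiples of $\|w\|^2$. If $\rho=R(x)$ equals $\lambda$, then $V(z)=0$. Otherwise $z$ is parallel to $v+|\rho-\lambda|^2Q(\rho)^{-1}w$, whose component in $E^\perp$ is $O(\|w\|^5)$. Thus $V(z)=O(V(x)^5)$. ∎

The same lemmas bound all local minima.

**Corollary.** *Every local minimizer $x$ of $V$ satisfies $V(x)\le\Gamma$. In particular, any two Hermitian matrices have a unit vector with $V(x)\le\|[A_1,A_2]\|$.*

*Proof.* Let $\|x\|=1$, $\rho=R(x)$ and $\mu=V(x)$. The Rayleigh quotient of $Q(\rho)$ majorizes $V$ and equals it at $x$. So it too has a local minimum at $x$, and $Qx=\mu x$.

If $\mu>\Gamma$, then (6) gives $T(x)/\mu\le\mu+2\gamma$. The right-hand side of (7) is then at most $\mu-4u\big((1-u)\mu-\Gamma\big)/m$, which is less than $\mu$ for small $u$. Since $t\to0$ as $u\to0$, this contradicts local minimality. ∎

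## 3 Practical application: the inner systems

The matrix $Q(\rho_k)$ can be arbitrarily ill-conditioned, which is the practical difficulty emphasized in [7]. For global convergence, however, (3) need not be solved accurately. It can be replaced by the following rule:

- apply the conjugate gradient (CG) method, starting from zero, to
  $$\big(Q(\rho_k)+V_kI\big)z=x^{(k)}, \tag{11}$$
  and stop as soon as the residual $r$ satisfies $\|r\|^2\le1/(8m)$.

The tolerance is the same at all steps. Put $N=\|\sum_jA_j^2\|^{1/2}$.

**Theorem 2.** *Let $m\ge2$. With this rule, and for every starting vector,*

$$V_{k+1}\le\Big(1-\frac1{6m}\Big)V_k\qquad\text{whenever } V_k>2\Gamma. \tag{12}$$

*If $0<\varepsilon\le N/2$ and $\varepsilon^2\ge2\Gamma$, a unit vector with $V\le\varepsilon^2$ is obtained after*

$$O\Big(m^2\,\frac N\varepsilon\log\frac{mN}{\varepsilon}+m^3\log\frac N\varepsilon\Big)$$

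*products of one of the $A_j$ with a vector. The implied constant is absolute.*

*Proof.* Scale the matrices so that $V_k=1$. Then $\Gamma\le1/2$ and $\gamma\le1/m$. Let $\tilde z$ be the final CG iterate, let $x=x^{(k)}$, and put $z=\tilde z/\|\tilde z\|$ and $\mu=z^*Qz$.

At least one CG step is made, so $r$ is orthogonal to both $x$ and $\tilde z$. Hence

$$c:=x^*\tilde z=\tilde z^*(Q+I)\tilde z,\qquad \|(Q+I)\tilde z\|^2=1+\|r\|^2 .$$

The number $c$ is the maximum of $2\,\mathrm{Re}\,x^*y-y^*(Q+I)y$ on the Krylov space. Testing with $y=x/2$ gives $c\ge1/2$. Since $\|\tilde z\|\ge c$, we obtain $\mu+1=c/\|\tilde z\|^2\le2$, that is, $\mu\le1$. Moreover,

$$\|Qz\|^2+2\mu+1=\frac{(1+\|r\|^2)(\mu+1)}{c}\le2(1+\|r\|^2)(\mu+1),$$

so that $\|Qz\|^2\le1+4\|r\|^2\le1+1/(2m)$. Lemma 1 now gives $T(z)\le1+2/m$.

If $\mu\le1-1/(6m)$, then (12) follows from $V_{k+1}\le\mu$. Otherwise apply Lemma 2 with $u=1/4$:

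$$V_{k+1}\le g(\mu):=\frac34\Big(1-\frac1m\Big)\mu+\frac{1+2/m}{4\mu}.$$

We have $g(1)=1-1/(4m)$, and $g'\ge-1/2$ on $[11/12,1]$. Therefore $g(\mu)\le1-1/(4m)+1/(12m)$, which is (12).

To count products, return to the original scale. Both $|\rho_k|$ and $V_k^{1/2}$ are at most $N$. Hence $\|Q(\rho_k)\|\le4N^2$, and (11) has condition number $\kappa\le5N^2/V_k$. The standard CG estimate ([8]) is

$$\|r_l\|\le2\sqrt\kappa\,\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^l .$$

While $V_k>\varepsilon^2$, it shows that $O(NV_k^{-1/2}\log(mN/\varepsilon))$ inner steps suffice. Each of them costs $2m$ products. By (12), the sum of $V_k^{-1/2}$ over these outer steps is at most $12m/\varepsilon$.

There are $O(m\log(N/\varepsilon))$ outer steps. The plane searches of each one need only the $m^2+m$ vectors $A_jz$ and $A_iA_jz$. ∎

The proof shows that in this version the plane searches may be replaced by a comparison of $z$ with the $2m$ vectors $z\pm tS_jz$, where $t^2=m/(3\mu)$.

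## 4 The method with a fixed constraint

The MM of [7] keeps one vector $d\ne0$ throughout and makes no plane searches. Starting from $x^{(0)}$ with $d^*x^{(0)}=1$, it sets $\rho_k=R(x^{(k)})$ and takes for $x^{(k+1)}$ the minimizer of $\phi(x,\rho_k)$ subject to $d^*x=1$. It stops if $\rho_k$ is a joint eigenvalue.

The same scheme applies to a complex pencil. There $\phi(x,\rho)=\|(A-\rho B)x\|^2$ with $\rho\in\mathbb C$, and $\rho_k=(Bx^{(k)})^*Ax^{(k)}/\|Bx^{(k)}\|^2$. No system with $B$ has to be solved.

We assume the following, which holds for almost every $d$:

(H) $d$ is not orthogonal to any joint eigenspace or, for a pencil, to any eigenspace.

Convergence from *every* start is impossible, even for one symmetric matrix. With $A=\mathrm{diag}(1,-1)$, $d=(1,1)^T$ and $x^{(0)}=d/2$, all the $\rho_k$ are zero. The convergence theorem in [7] must therefore be read with exceptional starts excluded. Below, "almost every $x^{(0)}$" refers to Lebesgue measure on the hyperplane $d^*x=1$, and convergence includes finite termination.

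**Theorem 3.** *Let $A_1,\dots,A_m$ be Hermitian and let $d$ satisfy (H).*

*(a) Suppose that the matrices commute, and that the affine hull of their joint eigenvalues has dimension $r\le3$. Then, for almost every $x^{(0)}$, the $\rho_k$ converge with order at least four to a joint eigenvalue, and the $x^{(k)}$ converge to a corresponding joint eigenvector. If $r=4$, the same holds for almost every $d$. This covers all commuting families with $m\le4$.*

*(b) For each $m\ge5$ there is a commuting family for which the $\rho_k$ converge to a point that is not a joint eigenvalue, for an open set of pairs $(d,x^{(0)})$.*

*(c) Let $m\le3$, with no commutation assumed. For almost every $x^{(0)}$, either the conclusion of (a) holds, or the iterates converge to a pair $(x,\rho)$ with $Q(\rho)$ nonsingular and $V(Q(\rho)^{-1}x)\le6\gamma$. For $m=4$ this is false with any constant in place of $6$.*

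**Theorem 4.** *Let $A$ and $B$ be complex square matrices, with $B$ nonsingular, and let $d$ satisfy (H). For almost every complex $x^{(0)}$, the $\rho_k$ converge to an eigenvalue $\lambda$ of $A-\lambda B$, and the distance from $x^{(k)}/\|x^{(k)}\|$ to its eigenspace tends to zero. If $\lambda$ is simple, then*

$$\rho_{k+1}-\lambda=(\sin^2\vartheta)\,(\rho_k-\lambda)+O(|\rho_k-\lambda|^2), \tag{13}$$

*where $\vartheta$ is the angle between the left eigenvector and $B$ times the right eigenvector.*

Theorem 4 allows defective eigenvalues. By contrast, the Rayleigh quotient iteration can fail on an open set for a real nonsymmetric matrix ([3]). The closest earlier results are Parlett's alternating iteration ([16]), which also has monotone residuals and a linear rate, and the absence of spurious local minima of the residual on the unit sphere ([17]).

The two theorems are proved together. For a pencil, the substitution $x\mapsto Bx$, $d\mapsto B^{-*}d$ reduces the method to the one for the single matrix $\hat A=AB^{-1}$. Write $\hat A=A_1+iA_2$ with $A_1,A_2$ Hermitian, and identify $\mathbb C$ with $\mathbb R^2$. In both problems we then have $\phi(x,\rho)=x^*Q(\rho)x$, where

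$$Q(\rho)=M-2\sum_j\rho_jA_j+|\rho|^2I\succeq0 .$$

Here $M=\sum_jA_j^2$ in the first problem and $M=\hat A^*\hat A$ in the second. The first identity in (2) remains valid, and $\partial Q/\partial\rho_j=-2S_j$. The set $\Sigma$ on which $Q$ is singular is finite, and consists of the eigenvalues sought.

For $\rho\notin\Sigma$ put

$$\psi(\rho)=\frac1{d^*Q(\rho)^{-1}d},\qquad x(\rho)=\psi(\rho)\,Q(\rho)^{-1}d,\qquad \Psi(\rho)=R(x(\rho)).$$

Then $x^{(k+1)}=x(\rho_k)$ and $\rho_{k+1}=\Psi(\rho_k)$. The number $\psi(\rho)$ is the minimum of $\phi(\cdot,\rho)$ on the hyperplane. By (H), setting $\psi=0$ on $\Sigma$ makes $\psi$ continuous.

**Lemma 3.** *The sequence $\rho_k$ converges, either to a point of $\Sigma$ or to a fixed point of $\Psi$ outside $\Sigma$.*

*Proof.* Differentiation gives $\nabla\psi(\rho)=-2\|x(\rho)\|^2(\Psi(\rho)-\rho)$. Write $\psi_k=\psi(\rho_k)$. By (2),

$$\psi_k-\psi_{k+1}\ge\|x^{(k+1)}\|^2|\rho_{k+1}-\rho_k|^2=\tfrac12|\nabla\psi(\rho_k)|\,|\rho_{k+1}-\rho_k|. \tag{14}$$

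The $\rho_k$ are bounded, and $\|x^{(k)}\|\ge1/\|d\|$. Hence $\psi_k$ decreases to a limit $\psi^*$, and $\rho_{k+1}-\rho_k\to0$. If $\psi^*=0$, all accumulation points lie in the finite set $\Sigma$, and the sequence converges.

If $\psi^*>0$, we use the argument of [1]. Let $\rho^*$ be an accumulation point. It lies outside $\Sigma$, so $\psi$ is analytic near it. The Łojasiewicz inequality gives $|\psi-\psi^*|^\alpha\le c|\nabla\psi|$ on a ball about $\rho^*$, for some $0<\alpha<1$. For $\rho_k$ in this ball, (14) and concavity give

$$|\rho_{k+1}-\rho_k|\le\frac{2c}{1-\alpha}\big[(\psi_k-\psi^*)^{1-\alpha}-(\psi_{k+1}-\psi^*)^{1-\alpha}\big].$$

Summing from an index at which $\rho_k$ is close enough to $\rho^*$, we find that the sequence stays in the ball and has finite length. It therefore converges to $\rho^*$, which is a fixed point by continuity. ∎

Next we exclude unstable fixed points. The usual arguments ([13], [15]) assume that the iteration is a local diffeomorphism, or impose a rank condition. The iteration map of the MM generally has deficient rank everywhere. For rational maps no such assumption is needed.

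**Lemma 4.** *Let $F=P/q$ be a rational map of $\mathbb R^s$ into itself, defined on $U=\{q\ne0\}$. Call a fixed point $p\in U$ unstable if $F'(p)$ has an eigenvalue of modulus greater than one. The points whose orbits stay in $U$ and converge to an unstable fixed point form a null set.*

*Proof.* Let $p$ be unstable. Split $\mathbb R^s=E_1\oplus E_2$ according to the eigenvalues of $F'(p)$ of modulus $>1$ and $\le1$. Choose norms in which $F'(p)$ expands $E_1$ by at least $a>1$ and has norm at most $b<a$ on $E_2$. Give $\mathbb R^s$ the maximum of the two norms.

Let $D\subset U$ be an open ball about $p$ on which $F-F'(p)$ has Lipschitz constant $\eta$, with $a-\eta>\max(1,b+\eta)$. Let $Z$ be the set of points whose whole orbit lies in $D$.

Suppose that the difference of two distinct points of $Z$ has an $E_1$ component at least as large as its $E_2$ component. This property persists along the two orbits, and the difference grows by a factor at least $a-\eta$ at each step. That is impossible in a bounded set. Thus $Z$ is a Lipschitz graph over a subset of $E_2$, and is null.

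We claim that $Z_j=\{x:F^j(x)\in Z\}$ is null for each $j$. Every iterate $F^i$ is rational, and is defined off the zero set of a polynomial that does not vanish at $p$. Its derivative therefore attains its maximal rank almost everywhere. These maximal ranks are positive and nonincreasing in $i$. So they equal some $\sigma\ge1$ for all $i\ge l$.

Suppose that $Z_j$ has positive measure. Choose a density point $x_0\in Z_j$ at which $(F^{j+l})'$ has rank $\sigma$, and put $y_0=F^j(x_0)$. By the chain rule, $(F^l)'(y_0)$ also has rank $\sigma$, which is maximal. By the constant rank theorem, $F^l$ is a submersion of a neighbourhood $Y$ of $y_0$ onto a $\sigma$-dimensional manifold $W$. Shrink $Y$ so that $Y,F(Y),\dots,F^{l-1}(Y)$ all lie in $D$.

Near $x_0$, the map $F^{j+l}$ is a submersion into $W$, and it sends $Z_j$ into $Z$. Hence $Z\cap W$ has positive measure in $W$. Its preimage in $Y$ under $F^l$ then has positive measure too. But this preimage is contained in $Z$, a contradiction.

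Finally, countably many balls $D$ cover the unstable fixed points. An orbit that converges to one of them starts in some $Z_j$ associated with one of these balls. ∎

*Proof of Theorems 3 and 4.* Let $\rho\notin\Sigma$ be a fixed point of $\Psi$, and let $x=x(\rho)$. The derivative of $Q^{-1}d$ with respect to $\rho_k$ is $2Q^{-1}S_kQ^{-1}d$. Since $x^*S_jx=0$, we obtain

$$\Psi'(\rho)_{jk}=\frac{4\,\mathrm{Re}\,(S_jx)^*Q^{-1}S_kx}{\|x\|^2}. \tag{15}$$

This matrix is symmetric and positive semidefinite.

The map $y\mapsto x(R(y))$ is rational on the hyperplane $d^*y=1$, viewed as a real affine space. Its derivative at $x$ has the same nonzero eigenvalues as $\Psi'(\rho)$. By Lemmas 3 and 4, for almost every $x^{(0)}$ the limit of the $\rho_k$ is either a point of $\Sigma$ or a fixed point with

$$\Psi'(\rho)\preceq I. \tag{16}$$

It remains to examine (16) in each case.

*Commuting matrices.* Let $\lambda^{(i)}$ be the joint eigenvalues and $P_i$ the orthogonal projectors onto their eigenspaces. Put $w_i=\|P_id\|^2>0$. Then

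$$\Psi(\rho)=\sum_ip_i\lambda^{(i)},\qquad p_i=\frac{w_i|\lambda^{(i)}-\rho|^{-4}}{\sum_lw_l|\lambda^{(l)}-\rho|^{-4}}. \tag{17}$$

A fixed point therefore lies in the affine hull $\mathcal H$ of the $\lambda^{(i)}$. Let $\nu_i$ be the unit vector along $\lambda^{(i)}-\rho$. Formula (15) becomes

$$\Psi'(\rho)=4\sum_ip_i\nu_i\nu_i^T. \tag{18}$$

This matrix has trace $4$ and rank at most $r$. So (16) is impossible for $r\le3$.

For $r=4$, (16) forces $\Psi'(\rho)$ to be the identity on the direction space $\mathcal H_0$ of $\mathcal H$. On $\mathcal H\setminus\Sigma$, the vector $\Psi(\rho)-\rho$ is a positive multiple of

$$f_w(\rho)=\sum_iw_i\frac{\lambda^{(i)}-\rho}{|\lambda^{(i)}-\rho|^4}\in\mathcal H_0 .$$

The derivative of $f_w(\rho)$ with respect to $w$ is onto $\mathcal H_0$. By the parametric Sard theorem, zero is a regular value of $f_w$ for almost every $w$. By polar coordinates in each eigenspace, the same holds for almost every $d$. For such $d$, the matrix $\Psi'-I$ is invertible on $\mathcal H_0$ at every fixed point, and (16) is again impossible.

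Now suppose that $\rho_k\to\lambda\in\Sigma$, for any Hermitian family. Let $P$ project onto the joint eigenspace of $\lambda$. The vector $x(\rho)$ is parallel to $Pd+|\rho-\lambda|^2Q(\rho)^{-1}(I-P)d$. Hence $x(\rho)\to Pd/\|Pd\|^2$, and (10) gives $|\Psi(\rho)-\lambda|=O(|\rho-\lambda|^4)$. This proves (a).

*At most three Hermitian matrices.* Put $y=Q^{-1}x$. For each $j$,

$$(S_jx)^*Q^{-1}S_jx\ge2\,\mathrm{Re}\,(S_jx)^*S_jy-\phi(S_jy,\rho).$$

Sum over $j$. Using (15), (16) and Lemma 1, we get

$$\tfrac34\|x\|^2\ge2\|x\|^2-T(y)\ge\|x\|^2-\gamma\,y^*Qy-\tfrac32\gamma^2\|y\|^2 .$$

Let $\mu=y^*Qy/\|y\|^2$. Since $\|x\|=\|Qy\|\ge\mu\|y\|$, it follows that $\mu^2\le4\gamma\mu+6\gamma^2$. Thus $V(y)\le\mu\le(2+\sqrt{10})\gamma\le6\gamma$. This is the positive part of (c). Part (b) and the negative part of (c) are proved in Examples 4 and 5.

*Pencils.* Put $H=\hat A-\rho I=S_1+iS_2$, so that $Q=H^*H$. The parallelogram law and (15) give

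$$\operatorname{tr}\Psi'(\rho)=2\,\frac{(H^*x)^*Q^{-1}H^*x+(Hx)^*Q^{-1}Hx}{\|x\|^2}=2+2\,\frac{\|H^{-*}Hx\|^2}{\|x\|^2}>2 .$$

Since $\Psi'$ has order two, (16) is impossible. Hence $\rho_k\to\lambda\in\Sigma$ and $\psi_k\to0$. As $\|x^{(k)}\|\ge1/\|d\|$, we obtain $\|(\hat A-\lambda I)x^{(k)}\|/\|x^{(k)}\|\to0$. This gives the statement on eigenvectors.

Finally, let $\lambda$ be simple, with unit left and right eigenvectors $u$ and $v$ of $\hat A$. Then

$$H^{-1}=\frac{vu^*}{(\lambda-\rho)\,u^*v}+O(1).$$

By (H), $H^{-*}d$ is parallel to a vector $y=u+O(|\rho-\lambda|)$. The vector $x(\rho)$ is parallel to $H^{-1}y$, so

$$\Psi(\rho)-\rho=\frac{(H^{-1}y)^*y}{\|H^{-1}y\|^2}=|u^*v|^2(\lambda-\rho)+O(|\rho-\lambda|^2).$$

This is (13). ∎

The threshold in Theorem 3 has a simple interpretation. For commuting matrices the MM climbs the function $1/\psi(\rho)=\sum_iw_i|\rho-\lambda^{(i)}|^{-2}$. This is a Newtonian potential in dimension four, and it is subharmonic in lower dimensions. The absence of stable equilibria in these dimensions is Earnshaw's theorem.

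## 5 Examples

The following examples are computed exactly. The first three concern Section 2, and the last two complete the proof of Theorem 3.

**Example 1: the factor $1-1/m$ is attained.** On $(\mathbb R^2)^{\otimes m}$, let $A_j$ act as $\mathrm{diag}(1,-1)$ on the $j$-th factor. Let $x^{(0)}$ have equal entries. Then $\rho_0=0$, $Q(0)=mI$, $V_0=m$ and $z=x^{(0)}$. The $j$-th plane changes only the $j$-th factor, so $V_1=m-1$.

**Example 2: the RMM can stop exactly at $\Gamma$.** Let $L$ be the matrix of order four with superdiagonal $(1,\sqrt2,1)$ and zeros elsewhere. Put

$$A_1=L+L^*,\qquad A_2=i(L^*-L),\qquad J=\mathrm{diag}(1,1,-1,-1).$$

Then $[A_1,A_2]=2iJ$, so $\gamma=\Gamma=2$. For a unit vector $x$ and $\zeta=2x^*Lx$,

$$V(x)=\|(2L-\zeta I)x\|^2+2x^*Jx .$$

Start at $e_1$. Then $\rho_0=0$, $Q(0)=2\,\mathrm{diag}(1,3,3,1)$ and $z=e_1$. Both planes lie in the span of $e_1$ and $e_2$. On this span $V\ge2$, with equality only at multiples of $e_1$. Hence $V_k=\Gamma$ for all $k$. Letting $m/2$ copies of this pair act on the factors of a tensor product gives the same conclusion for every even $m$.

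**Example 3: no method can guarantee less than $\Gamma/2$.** Let $m$ be even. On each factor of $(\mathbb R^2)^{\otimes m/2}$ take the pair

$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Then $\gamma=2$ and $\Gamma=m$. Since $(aX+bY)^2=(a^2+b^2)I$ for real $a,b$, the squares of the two Rayleigh quotients of each pair sum to at most one. Each pair therefore contributes at least one to $V$, and $V(x)\ge m/2=\Gamma/2$ for every $x$.

**Example 4: a fixed constraint fails for $m\ge5$.** Take diagonal matrices of order $2m$ with joint eigenvalues $\pm e_1,\dots,\pm e_m$, and let $d=(1,\dots,1)^T$. By (17) and (18), the origin is a fixed point and $\Psi'(0)=(4/m)I$. It is attracting, although its distance from every joint eigenvalue is one. By the implicit function theorem, an attracting fixed point and a neighbourhood in its basin persist under small changes of $d$. This proves Theorem 3(b).

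Random choices do not help. Give all the joint eigenvalues a large common multiplicity. Draw $d$ and $x^{(0)}$ independently from a standard Gaussian distribution, and rescale $x^{(0)}$ to satisfy the constraint. By the law of large numbers, the ratios of the $w_i$ tend to one and $\rho_0$ tends to zero. So the probability of failure tends to one as the multiplicity grows.

**Example 5: four almost commuting matrices.** Let $0<\epsilon<1$. Take eight diagonal blocks of order two, indexed by $j\in\mathbb Z/4$ and a sign. In block $(j,\pm)$ put

$$A_j=\pm\,\mathrm{diag}(1-\epsilon,1+\epsilon),\qquad A_{j+1}=\epsilon X,$$

and let the other two matrices vanish. Let $d$ equal $(1,0)^T$ in each block. There are no joint eigenvectors, so (H) holds, and $\gamma=2\epsilon^2$.

In each block $Q(0)=\mathrm{diag}(q_-,q_+)$, where $q_\pm=(1\pm\epsilon)^2+\epsilon^2$. Hence $x(0)$ is parallel to $d$, and $\Psi(0)=0$. By (15),

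$$\Psi'(0)=\Big(\frac{(1-\epsilon)^2}{q_-}+\frac{\epsilon^2}{q_+}\Big)I\prec I .$$

The origin thus attracts an open set of starting vectors. At the limit, $V(Q(0)^{-1}x(0))=q_-\ge1/2$, whereas $\gamma\to0$ as $\epsilon\to0$. This completes the proof of Theorem 3(c).

In summary, the fixed constraint gives global convergence for nonsymmetric pencils and for up to four commuting matrices. Renewing it and adding plane searches gives a method for any number of Hermitian matrices, with a rate valid from every start. We have not treated rounding errors, the selection of a prescribed eigenvalue, or the exceptional vectors $d$ in the case $r=4$.
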